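# Dimension-Free Complexity of Convex Optimization over Fixed Point Sets of Nonexpansive and Quasi-nonexpansive Mappings: The Cost of an Operational Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandwidth allocation under an operator's policy leads to minimizing a convex function $f$ over the common fixed points of a nonexpansive mapping $T$ and a quasi-firmly nonexpansive mapping $Q$. We determine, up to absolute constants, how many evaluations of each of $T$, $Q$ and $f$ this problem requires in high dimension. We assume that $f$ is Lipschitz continuous on a ball around a solution, with strong convexity modulus $c\ge0$, and that the normalized tolerances for the two residuals do not exceed the tolerance for $f$. The answer depends on the *margin* $r\ge 0$, the depth to which $\mathrm{Fix}(T)$ enters $\mathrm{Fix}(Q)$. One deterministic algorithm attains all three bounds without any error bound. For normalized $c,r\le1/6$ and small tolerances, no randomized algorithm improves any of them, even if it knows the other two objects completely. With equal tolerances, the optimal error after $n$ evaluations has order $\ln(1+rc\sqrt n)/(rcn)$, read as $n^{-1/2}$ when $rc=0$. It is attained without knowing $r$. In particular, one known and redundant linear constraint can slow the optimal residual rate for nonexpansive mappings from $1/n$ to $1/\sqrt n$.

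**Keywords:** fixed point optimization algorithm, nonexpansive mapping, quasi-nonexpansive mapping, oracle complexity, bandwidth allocation

**MSC:** 47H09, 90C25, 90C60

## 1. Introduction

### 1.1. Background

A proportionally fair bandwidth allocation maximizes $\mathcal U(x):=\sum_{i=1}^S\omega_i\ln x_i$, where $x_i$ is the rate of source $i$ and $\omega_i>0$. The rates must lie in the capacity set $C:=\mathbb R^S_+\cap C_1\cap\dots\cap C_L$, where the half-space $C_l$ bounds the total rate through link $l$. A network operator may also impose a policy
$$C_{\rm op}:=\{x\in\mathbb R^S:\mathcal P(x)\le p\},$$
where $\mathcal P:\mathbb R^S\to\mathbb R$ is convex and possibly nonsmooth.

### 1.2. Optimization over fixed point sets

Iiduka [9] treated the two constraints through the mappings
$$T_{\rm proj}:=P_{\mathbb R^S_+}P_{C_1}\cdots P_{C_L},\qquad 
Q_{\rm sp}(x):=\begin{cases}x-\dfrac{\mathcal P(x)-p}{\|\mathcal P'(x)\|^2}\,\mathcal P'(x)&\text{if }\mathcal P(x)>p,\\ x&\text{otherwise.}\end{cases}$$
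Here $P_K$ is the metric projection onto $K$, and $\mathcal P'(x)$ is a subgradient. The first mapping is nonexpansive with fixed point set $C$. The second is quasi-firmly nonexpansive with fixed point set $C_{\rm op}$.

The algorithm of [9] applies to any such pair $T,Q$ for which $Q$ is fixed-point closed. It converges to the minimizer of a smooth, strongly convex function over $\mathrm{Fix}(T)\cap\mathrm{Fix}(Q)$. No rate is proved there. Efficiency is assessed numerically, through the objective value and
$$D(x):=\|x-T(x)\|+\|x-Q(x)\|.$$
This leaves two questions. How fast can any algorithm reduce these quantities? How much of the cost is caused by the operator's constraint?

### 1.3. Main problem and objective

Let $B(x,t)$ be the closed ball with center $x$ and radius $t$, and let $B:=B(0,1)$.

**Problem 1.1.** *Let $c\ge0$ and $r\in[0,1]$. Assume that*

- **(A1)** *$Q:\mathbb R^S\to\mathbb R^S$ is quasi-firmly nonexpansive;*
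- **(A2)** *$T:\mathbb R^S\to\mathbb R^S$ is nonexpansive, and $X:=\mathrm{Fix}(T)\cap\mathrm{Fix}(Q)\neq\emptyset$;*
- **(A3)** *$f:\mathbb R^S\to\mathbb R$ is such that $f-\frac c2\|\cdot\|^2$ is convex, the subgradients of $f$ on $B(0,3)$ have norm at most $1$, and $f$ attains its minimum $f^\star$ over $X$ at some $x^\star\in B$;*
- **(A4)** *some $z\in\mathrm{Fix}(T)\cap B$ satisfies $B(z,r)\subset\mathrm{Fix}(Q)$.*

*Find an $(\varepsilon,\eta,\delta)$-solution, that is, a point $x$ with*
$$\|x-T(x)\|\le\varepsilon,\qquad\|x-Q(x)\|\le\eta,\qquad f(x)\le f^\star+\delta .$$

We call $r$ the *margin*. Assumption (A4) is no restriction when $r=0$, and it is a Slater condition when $r>0$. The point $z$ is unknown to the algorithm. The set $\mathrm{Fix}(T)$ may have empty interior, and $Q$ may be discontinuous.

The unit constants are a normalization. For a radius $R$ and a subgradient bound $G$, replace $(r,\varepsilon,\eta,\delta,c)$ by $(r/R,\varepsilon/R,\eta/R,\delta/(GR),cR/G)$. Comparing subgradients at antipodal points of $B(0,3)$ shows that $c\le1/3$.

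An evaluation of $f$ returns $f(x)$ and a subgradient $f'(x)$. Our objective is to count the evaluations of $T$, $Q$ and $f$ separately, since they correspond to different tasks in a network. Throughout, the tolerances satisfy
$$0<\varepsilon\le\delta\le1,\qquad0\le\eta\le\delta,\qquad\rho:=\eta+r\delta>0. \tag{1}$$
Thus $\eta=0$, which means exact compliance with the policy, is allowed when $r>0$. The counts turn out to be
$$N_T:=\frac1{\varepsilon rc}\ln\Big(1+\frac{rc}{\varepsilon+\rho}\Big),\qquad N_Q:=\frac1{\rho(\rho+rc)},\qquad N_f:=\frac1{\delta(\delta+c)}, \tag{2}$$
where $N_T:=1/(\varepsilon(\varepsilon+\rho))$ if $rc=0$.

### 1.4. Related work, the proposed algorithm, and contributions

Convergent methods for optimization over fixed point sets go back to the hybrid steepest descent method [20]. They were extended to quasi-nonexpansive mappings in [4, 9, 21] and to nonsmooth objectives in [10].

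For one nonexpansive mapping, Halpern's iteration [7] has residual $O(1/n)$ [18]. The sharp bound was found in [11, 13], and Park and Ryu [15] proved that no deterministic method improves it. Rates under Hölder error bounds are given in [1]. Zhang et al. [22] obtained nearly tight bounds when the constraint set is the set of minimizers of a convex function. They also explain why the objective error should be measured one-sidedly, as it is here. With a separation oracle, $T=I$ and $c=0$, the upper bound $O(1/(r\delta)^2)$ is known [5]. The count $N_f$ is classical [14, 19]. These results do not determine the cost of $T$ and $Q$ when both are present.

The proposed algorithm draws on four known ideas:

- switching between feasibility steps and objective steps [6, 16];
- overshooting a separating half-space [3, 17];
- halving the step size in stages [8];
- Halpern's iteration.

Its new feature is to run Halpern's iteration in blocks whose length is matched to the overshoot. Our contributions are as follows.

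1. Under (A1)–(A4) and (1), the algorithm stops after $O(N_T)$, $O(N_Q)$ and $O(N_f)$ evaluations of $T$, $Q$ and $f$ (Theorem 3.1). Its stopping test is valid even if the value of $r$ supplied to it is wrong. The same total count can therefore be attained without knowing $r$ (Corollary 3.1).

2. For $c,r\le1/6$, $\delta\le10^{-5}$ and large $S$, each of the three counts is necessary, including the logarithm, even for randomized algorithms (Theorem 4.1). When $c>0$, the hard instances for $T$ and $Q$ satisfy all the assumptions of [9].

3. Consider any known, nontrivial closed convex constraint that leaves enough coordinates free. The best deterministic residual after $n$ evaluations of $T$, subject to this constraint, is $\sqrt{r^2+R^2/n}-r+O(R/n)$ (Theorem 5.1). The lower bound holds even when $\mathrm{Fix}(T)$ is contained in the constraint set. Hence linear regularity of the two sets cannot replace the margin.

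Section 2 gives preliminaries. Section 3 presents the algorithm and its analysis, and Section 4 proves the lower bounds. Section 5 treats known policies and bandwidth allocation. Section 6 concludes.

## 2. Mathematical Preliminaries

Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1. Quasi-firmly nonexpansive mappings

A mapping $Q$ is *quasi-nonexpansive* if $\|Q(x)-u\|\le\|x-u\|$ for all $x$ and all $u\in\mathrm{Fix}(Q)$. It is *quasi-firmly nonexpansive* if $2Q-I$ is quasi-nonexpansive or, equivalently, if
$$\langle x-Q(x),u-Q(x)\rangle\le0\qquad(x\in\mathbb R^S,\ u\in\mathrm{Fix}(Q)). \tag{3}$$
Any quasi-nonexpansive mapping can be brought to this form by averaging it with $I$. Metric and subgradient projections satisfy (3) [2]. We call $Q$ *fixed-point closed* if $x_n\to x$ and $x_n-Q(x_n)\to0$ imply $Q(x)=x$. Subgradient projections have this property [9, Proposition 2.1].

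For $s\ge0$ and $x\notin\mathrm{Fix}(Q)$, define the step with overshoot $s$ by
$$Q_s(x):=Q(x)-s\,\frac{x-Q(x)}{\|x-Q(x)\|}.$$

**Lemma 2.1.** *Suppose that $Q$ satisfies (3), $B(u,t)\subset\mathrm{Fix}(Q)$ with $t\ge0$, and $d:=\|x-Q(x)\|>0$. Then*
$$\|Q_s(x)-u\|^2\le\|x-u\|^2+s^2-d^2-2t(d+s).$$

*Proof.* Put $v:=(x-Q(x))/d$. Applying (3) to $u+tv$ gives $\langle v,x-u\rangle\ge d+t$. Now expand $\|x-(d+s)v-u\|^2$. ∎

### 2.2. Nonexpansive mappings

A mapping $T$ is *nonexpansive* if it is $1$-Lipschitz. With $g:=x-T(x)$ and $g':=x'-T(x')$, this reads
$$\langle g-g',x-x'\rangle\ge\tfrac12\|g-g'\|^2. \tag{4}$$
For an integer $M\ge1$, the *Halpern block* $H_M(x)$ is the pair $(y,g)$ defined by
$$y_0:=x,\qquad y_i:=\frac{x+iT(y_{i-1})}{i+1},\qquad y:=y_{M-1},\qquad g:=y-T(y).$$
It costs $M$ evaluations of $T$. Part (i) of the next lemma is the estimate behind [11, 13, 15]. We include its proof.

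**Lemma 2.2.** *Let $T$ be nonexpansive, $u\in\mathrm{Fix}(T)$ and $(y,g)=H_M(x)$. Then*

1. *[(i)] $\langle g,x-y\rangle\ge\frac{M-1}2\|g\|^2$;*
2. *[(ii)] $\|y-u\|\le\|x-u\|$;*
3. *[(iii)] $\|x-\frac M2g-u\|^2\le\|x-u\|^2-\frac{M^2}4\|g\|^2$.*

*Proof.* Put $g_i:=y_i-T(y_i)$, $d_i:=x-y_i$ and $h_i:=\langle g_i,d_i\rangle-\frac i2\|g_i\|^2$. Since $(i+1)d_i=i(d_{i-1}+g_{i-1})$, we have
$$y_i-y_{i-1}=\frac{d_i}i-g_{i-1}=\frac{d_{i-1}-ig_{i-1}}{i+1}.$$
Apply (4) to $y_i$ and $y_{i-1}$, pairing $g_i$ with the first expression and $g_{i-1}$ with the second. The result is $h_i/i\ge h_{i-1}/(i+1)$. Since $h_0=0$, (i) follows.

Part (ii) follows by induction on $i$. By (4), $\langle g,y-u\rangle\ge\frac12\|g\|^2$. Adding (i) gives $\langle g,x-u\rangle\ge\frac M2\|g\|^2$, which implies (iii). ∎

We also use the following theorem.

**Proposition 2.1** (Kirszbraun [12]). *Every nonexpansive mapping from a subset of $\mathbb R^k$ into $\mathbb R^k$ has a nonexpansive extension to $\mathbb R^k$.*

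## 3. Fixed Point Optimization Algorithm for Problem 1.1

Put $\Delta_j:=2^{j-1}\delta$, and let $J$ be the least integer $j\ge0$ with $\Delta_j\ge c$. The iterations are grouped into stages $j=J,J-1,\dots,0$, in this order. Stage $j\ge1$ has $\lceil2/(c\Delta_j)\rceil$ iterations, and stage $0$ has no preset length. In stage $j$ we use
$$\alpha:=\Delta_j,\qquad s:=\frac{r\alpha}{10},\qquad M:=\Big\lceil\frac{2(\eta+s)}\varepsilon\Big\rceil .$$
Note that $\Delta_J<2c$ if $J\ge1$. Hence $\alpha\le1$ in every stage.

**Algorithm 3.1.**

*Step 0.* Set $x:=0$ and $V:=1$.

*Step 1.* Compute $(y,g):=H_M(x)$. If $\|g\|>\varepsilon$, set
$$x:=x-\tfrac M2g,\qquad V:=V-\tfrac14M^2\varepsilon^2,$$
and repeat Step 1. Otherwise set $x:=y$.

*Step 2.* While $\|x-Q(x)\|>\eta$, set
$$x:=Q_s(x),\qquad V:=V+s^2-\eta^2 .$$

*Step 3.* If $\|x-T(x)\|>\varepsilon$, set
$$x:=\tfrac12(x+T(x)),\qquad V:=V-\tfrac14\varepsilon^2,$$
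and return to Step 1.

*Step 4.* Declare $x$ a *candidate*, evaluate $f$ at $x$, and set
$$V:=(1-c\alpha)V+\alpha^2\|f'(x)\|^2-2\alpha\delta,\qquad x:=P_B(x-\alpha f'(x)).$$
This ends one iteration. Begin the next at Step 1.

*Stopping rule.* As soon as $V<0$, return the candidate with the least value of $f$.

**Theorem 3.1.** *Suppose that (A1)–(A3) and (1) hold, and that Algorithm 3.1 is run with a parameter $r\in[0,1]$.*

*(i) If the algorithm stops, then it has a candidate, and it returns an $(\varepsilon,\eta,\delta)$-solution.*

*(ii) If (A4) also holds, then it stops after at most $\Gamma N_T$ evaluations of $T$, $\Gamma N_Q$ evaluations of $Q$, and $\Gamma N_f$ evaluations of $f$. Here $\Gamma$ is an absolute constant.*

Let us compare Algorithm 3.1 with the algorithm of [9], which evaluates $T$ and $Q$ once per iteration. At residual $\varepsilon$, one averaged step is guaranteed to reduce the squared distance to a fixed point by $\varepsilon^2/4$. A block of length $M$ that ends with a large residual gains $M\varepsilon^2/4$ per evaluation. A block that ends with a small residual may be wasted, because $Q$ can reject its endpoint. The overshoot makes such rejections rare, and $M$ balances the two cases. Like the algorithm of [9], Algorithm 3.1 stores only a constant number of vectors.

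For equal tolerances, define
$$\mathcal E(x):=\max\{\|x-T(x)\|,\ \|x-Q(x)\|,\ f(x)-f^\star\},\qquad e_n:=\frac{\ln(1+rc\sqrt n)}{rc\,n},$$
with $e_n:=n^{-1/2}$ if $rc=0$.

**Corollary 3.1.** *Under (A1)–(A4), the following can be done with knowledge of $c$ but not of $r$.*

*(i) Under (1), an $(\varepsilon,\eta,\delta)$-solution can be returned after $O(N_T+N_Q+N_f)$ evaluations in total.*

*(ii) One algorithm produces, for every $n\ge1$, a point $x_n$ with $\mathcal E(x_n)=O(e_n)$ after $n$ evaluations in total. If $c>0$ and $Q$ is fixed-point closed, then $x_n\to x^\star$.*

### 3.1. Proof of Theorem 3.1

We first justify the stopping rule.

**Lemma 3.1.** *As long as no candidate satisfies $f(x)\le f^\star+\delta$, we have $\|x-x^\star\|^2\le V$.*

*Proof.* This holds in Step 0. Steps 1 and 3 preserve it by Lemma 2.2, with $M=1$ for Step 3. Step 2 preserves it by Lemma 2.1 with $t=0$. In Step 4, the hypothesis and (A3) give
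$$\langle f'(x),x-x^\star\rangle\ge\delta+\tfrac c2\|x-x^\star\|^2 .$$
Since $x^\star\in B$, the new point $x^+$ satisfies
$$\|x^+-x^\star\|^2\le(1-c\alpha)\|x-x^\star\|^2+\alpha^2\|f'(x)\|^2-2\alpha\delta .$$
The claim follows because $c\alpha\le1$. ∎

Now assume (A4), and define
$$\Psi:=V+\tfrac\alpha5\|x-z\|^2,\qquad\beta:=\eta+s,\qquad\chi:=\varepsilon+\beta .$$
We have $\beta>0$ by (1), and $\Psi\ge0$ until the algorithm stops.

**Lemma 3.2.** *Each update of $V$ in Step 1, 2 or 3, together with the corresponding move of $x$, lowers $\Psi$ by at least $\chi^2/9$, $\beta^2/2$ or $\varepsilon^2/4$, respectively. The assignment $x:=y$ and a change of stage do not increase $\Psi$. Step 4 produces a value*
$$\Psi^+\le(1-c\alpha)\Psi+3\alpha^2-2\alpha\delta. \tag{5}$$

*Proof.* By Lemma 2.2, Steps 1 and 3 do not increase $\|x-z\|$. Moreover, $M\varepsilon/2\ge\max\{\beta,\varepsilon/2\}\ge\chi/3$. This proves the claims for these steps. A change of stage only decreases $\alpha$.

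Since $s\le r$, Lemma 2.1 with $u=z$ and $t=r$ shows that a move in Step 2 lowers $\|x-z\|^2$ by at least $rs$. So $\Psi$ changes by at most
$$s^2-\eta^2-\tfrac15\alpha rs=-s^2-\eta^2\le-\tfrac12\beta^2 .$$

Each iteration starts in $B$, and Steps 1–3 do not increase $\|x-z\|$. In Step 4 we therefore have $\|x-z\|\le2$, $\|x\|\le3$ and $\|f'(x)\|\le1$. Hence
$$\|x^+-z\|^2\le(\|x-z\|+\alpha)^2\le\|x-z\|^2+5\alpha,$$
and so
$$\Psi^+\le(1-c\alpha)\Psi+\tfrac15c\alpha^2\|x-z\|^2+2\alpha^2-2\alpha\delta .$$
This implies (5). ∎

Put $E_j:=\Delta_j/c$ if $J\ge1$, and $E_0:=1$ if $J=0$. In both cases $\Delta_j^2\le E_j$. Define
$$\psi_T(t):=\frac1{\varepsilon(\varepsilon+\eta+rt)},\qquad\psi_Q(t):=\frac1{(\eta+rt)^2},\qquad\psi_f(t):=\frac1{t^2}.$$

**Lemma 3.3.** *For each $\mathcal O\in\{T,Q,f\}$, stage $j$ uses $O(E_j\psi_{\mathcal O}(\Delta_j))$ evaluations of $\mathcal O$.*

*Proof.* We claim that $\Psi\le10E_j$ at the start of stage $j$. Initially $\Psi\le2$ and $E_J\ge1$. If the claim holds for some $j\ge1$, then Lemma 3.2 shows that, at the end of that stage,
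$$\Psi\le10e^{-2}E_j+3\Delta_j/c\le5E_j=10E_{j-1}.$$
This proves the claim.

Let $K$ be the number of iterations begun in stage $j$. If $j\ge1$, then $K\le3E_j/\Delta_j^2$, and Step 4 raises $\Psi$ by at most $9E_j$ in total. If $j=0$, then $\delta=2\alpha$, so Step 4 lowers $\Psi$ by at least $\Delta_0^2$. In both cases,
$$K\le11E_j/\Delta_j^2 .$$
This is the bound for $f$.

Let $n_1,n_2,n_3$ be the numbers of updates of $V$ in Steps 1, 2, 3 during the stage, excluding an update that stops the algorithm. Lemma 3.2 gives
$$\tfrac19n_1\chi^2+\tfrac12n_2\beta^2+\tfrac14n_3\varepsilon^2\le19E_j .$$
If Step 2 makes no move, then $x$ is the endpoint accepted in Step 1, and Step 3 makes no update. Hence $n_3\le n_2$, and therefore
$$n_2=O(E_j/\beta^2),\qquad n_1+n_3=O(E_j/\chi^2).$$
By (1), $\beta\le\chi\le5\Delta_j$, so $K=O(E_j/\chi^2)$ as well.

The stage makes at most $K+n_3$ passes through Steps 1–3. Thus $Q$ is evaluated at most
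$$n_2+n_3+K=O(E_j/\beta^2)$$
times. Since $M+1\le2\chi/\varepsilon$, the mapping $T$ is evaluated at most
$$(M+1)(n_1+n_3+K)=O\big(E_j/(\varepsilon\chi)\big)$$
times. It remains to note that $\beta\ge(\eta+r\Delta_j)/10$. ∎

*Proof of Theorem 3.1.* Every candidate satisfies both residual conditions. If $V<0$, Lemma 3.1 shows that some candidate also satisfies $f(x)\le f^\star+\delta$. This proves (i).

For (ii), let $\psi:=\psi_{\mathcal O}$. This function is nonincreasing and satisfies $\psi(t/4)\le16\psi(t)$. Direct integration gives
$$N_{\mathcal O}=\int_0^1\psi(\delta+ct)\,dt .$$
If $J=0$, then $\delta+c\le4\Delta_0$, so $E_0\psi(\Delta_0)\le16N_{\mathcal O}$. If $J\ge1$, then
$$\sum_{j=0}^JE_j\psi(\Delta_j)\le\frac2c\int_{\delta/4}^{2c}\psi(t)\,dt\le4\int_0^1\psi(\delta/4+2ct)\,dt\le64N_{\mathcal O}.$$
Lemma 3.3 completes the proof. ∎

### 3.2. Proof of Corollary 3.1

(i) Let $W(r):=\Gamma(N_T+N_Q+N_f)$, with $W(0):=\infty$ if $\eta=0$. This function is continuous and nonincreasing in $r$, and we may assume that $W\ge1$.

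For $i=0,1,\dots$, let $r_i$ be the least value in $[0,1]$ with $W(r_i)\le2^i$, and skip $i$ if there is none. Run Algorithm 3.1 with $r_i$ for at most $2^i$ evaluations. Return the output of the first run that meets its stopping rule. This output is correct by Theorem 3.1(i).

Once $2^i\ge W(r)$, we have $r_i\le r$. Then (A4) holds with $r_i$, and the run stops. The total cost is at most $4W(r)$.

(ii) Put
$$\nu(\varepsilon):=\frac1\varepsilon\int_0^1\frac{dt}{\varepsilon+rct}.$$
When $\varepsilon=\eta=\delta$, we have $\nu/3\le N_T\le\nu$ and $N_Q,N_f\le\nu$. Moreover,
$$\nu(\varepsilon/t)\ge t\,\nu(\varepsilon)\quad(t\ge1),\qquad n\le\nu(e_n)\le2n. \tag{6}$$
The second statement is immediate if $rc=0$. Otherwise put $a:=rc\sqrt n$. Then
$$\frac{\nu(e_n)}n=\frac{\ln\big(1+a^2/\ln(1+a)\big)}{\ln(1+a)},$$
and $a\le a^2/\ln(1+a)\le a(1+a)$.

Apply (i) successively with $\varepsilon=\eta=\delta=2^{-k}$ for $k=0,1,\dots$. Let $x_n$ be the last output available after $n$ evaluations, or $0$ if there is none. Note that $\mathcal E(0)\le2$. If run $k$ is the first unfinished one, then summing the costs gives $n=O(\nu(2^{-k}))$. By (6), $\mathcal E(x_n)\le2^{1-k}=O(e_n)$.

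If $c>0$, the bound on $f(x_n)$ makes $(x_n)$ bounded. If $Q$ is also fixed-point closed, every cluster point lies in $X$ and has value at most $f^\star$. It therefore equals $x^\star$. ∎

## 4. Lower Bounds for Problem 1.1

In each lower bound, two of the objects $T,Q,f$ are fixed and known, and only the third is accessed by evaluations. A randomized algorithm chooses each query point, and finally its output, as a measurable function of a random seed and the previous answers. There is no restriction on memory or on the location of the queries.

**Theorem 4.1.** *Suppose that (1) holds, $c,r\in[0,1/6]$ and $\delta\le10^{-5}$. Let $\mathcal O\in\{T,Q,f\}$, and let $S$ be sufficiently large in terms of the parameters. For every randomized algorithm that evaluates $\mathcal O$ at most $10^{-5}N_{\mathcal O}$ times, there is an instance of Problem 1.1 on which it returns an $(\varepsilon,\eta,\delta)$-solution with probability at most $1/10$. This holds even if the other two objects are known. Moreover:*

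*(i) for $\mathcal O=T$, the function $f$ is quadratic with Hessian $cI$, and $Q$ is the projection onto a half-space;*

*(ii) for $\mathcal O=Q$, the function $f$ is the same, $T=P_B$, and $Q$ is a subgradient projection.*

Take $\varepsilon=\eta=\delta=e_n/(3\cdot10^5)$. By (6), $N_T\ge10^5n$. This gives the converse of Corollary 3.1(ii).

**Corollary 4.1.** *Let $c,r\in[0,1/6]$ and $n\ge1$, and let $S$ be sufficiently large. For every randomized algorithm that evaluates $T$ at most $n$ times, there is an instance on which its output $x$ satisfies $\mathcal E(x)>e_n/(3\cdot10^5)$ with probability at least $9/10$.*

The main case of Theorem 4.1 is $\mathcal O=T$. We let $T$ shift a long chain of hidden coordinates. The shift gains a little squared distance to a hidden fixed point. This gain pays for a drift of size $2\varepsilon$ in one visible coordinate. The drift is present at every point that the algorithm can find and that passes the tests for $Q$ and $f$.

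### 4.1. Hidden directions

Write $x=(a,b,w)\in\mathbb R\times\mathbb R\times\mathbb R^m$. Let $\mathbf u=(u_1,\dots,u_N)$ be orthonormal in $\mathbb R^m$, and let $\tau>0$. For $1\le k\le N$, call a point *$k$-blind* if its component $w$ satisfies
$$|\langle u_j,w\rangle|\le\tau\|w\|\qquad(k\le j\le N).$$
The next lemma is the standard random rotation argument; see [19].

**Lemma 4.1.** *Let $\mathcal O_{\mathbf u}$ be a family of oracles. Suppose that, for each $k<N$, there is a Borel map $\mathcal O_k$ such that $\mathcal O_{\mathbf u}(x)=\mathcal O_k(x;u_1,\dots,u_k)$ at all $k$-blind points $x$. Let $m\ge N+10N^2/\tau^2$. Then, for every randomized algorithm with $N-1$ queries, there is a system $\mathbf u$ for which the output is $N$-blind with probability at least $9/10$.*

*Proof.* Draw $\mathbf u$ uniformly at random, and consider the modified run in which query $k$ is answered by $\mathcal O_k$. Let $x^1,\dots,x^{N-1}$ be its queries and $x^N$ its output. Then $x^k$ depends only on the seed and on $u_1,\dots,u_{k-1}$.

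Given these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $m-k+1$. The conditional mean of $\langle u_j,w^k\rangle^2$ is therefore at most $\|w^k\|^2/(m-N)$. By Markov's inequality and a union bound, with probability at least $9/10$ every $x^k$ is $k$-blind.

By Fubini's theorem, the same holds for some fixed $\mathbf u$. On this event, the modified run coincides with the true run. ∎

### 4.2. Proof of Theorem 4.1

Let $N:=\lfloor10^{-5}N_{\mathcal O}\rfloor+1$. Under our hypotheses $N_{\mathcal O}\ge1/(2\delta)$, so
$$N\le10^{-4}N_{\mathcal O}. \tag{7}$$
By Lemma 4.1, it suffices to construct a family of instances that satisfies its hypothesis and in which no $N$-blind point is an $(\varepsilon,\eta,\delta)$-solution. The number $\tau$ will be independent of $m$ and $\mathbf u$.

Put
$$\kappa:=6r\le1,\qquad\sigma:=\kappa c\le\tfrac16,\qquad\mu:=12\rho,\qquad f_0(x):=\frac a2+\frac c2\|x\|^2 .$$
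The gradient of $f_0$ has norm at most $1$ on $B(0,3)$.

Suppose that $f=f_0$, $(0,0,\zeta)\in X$ and $f_0(x)\le f^\star+\delta$. Then $f^\star\le\frac c2\|\zeta\|^2$, and hence $a\le c(\|\zeta\|^2-\|w\|^2)+2\delta$. Consequently,
$$\kappa a+3\eta\le\sigma(\|\zeta\|^2-\|w\|^2)+\mu. \tag{8}$$

**Case 1: $\mathcal O=T$.** Let $f:=f_0$, and let $Q$ be the projection onto $\{x:b\le\kappa a\}$. Put
$$\lambda:=4\varepsilon\sigma\le\tfrac12,\qquad q:=1-\lambda,\qquad\gamma:=4\varepsilon(\mu+\varepsilon).$$
Let $\zeta:=\sum_{j=1}^N\zeta_ju_j$, where $\zeta_j=q^{j-1}\zeta_1>0$ and $\|\zeta\|=1/2$.

*The last coordinate of $\zeta$.* We first show that
$$\zeta_N^2>4\gamma. \tag{9}$$
The definition of $N_T$ says that
$$\int_0^{N_T}e^{\varepsilon rct}\,dt=\frac1{\varepsilon(\varepsilon+\rho)}.$$
Also $q^{-2}\le e^{4\lambda}\le e^{1000\varepsilon rc}$ and $16\gamma\le768\,\varepsilon(\varepsilon+\rho)$. Using (7), we obtain
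$$\frac1{4\zeta_N^2}=\sum_{j=0}^{N-1}q^{-2j}\le\int_0^{N_T/1000}e^{1000\varepsilon rct}\,dt=\frac1{1000\,\varepsilon(\varepsilon+\rho)}<\frac1{16\gamma}.$$
This proves (9). Fix $\tau\in(0,\zeta_N)$ with $2N\tau\le\zeta_N^2/2-2\gamma$.

*The drifting mapping.* Consider the closed convex set
$$\Pi:=\{(b,w):b\le\sigma(\tfrac14-\|w\|^2)+\mu\}.$$
Let $\pi(b,w)=(\bar b,\bar w)$ be obtained by projecting onto $\Pi$ and then projecting the second component onto $B(0,1/2)$. The mapping $\pi$ is nonexpansive, takes values in $\Pi$, and fixes $(0,\zeta)$. If $(b,w)\in\Pi$, then $\bar b=b$. By rotational symmetry, $\bar w$ is a multiple of $w$, so $\pi$ preserves $k$-blindness.

With $\theta(t):=\operatorname{sign}(t)\max\{|t|-\tau,0\}$, define
$$A(b,w):=\Big(\bar b+2\varepsilon,\ \ \zeta_1u_1+\sum_{j<N}\theta(\langle u_j,\bar w\rangle)\,u_{j+1}\Big).$$
The mapping $A$ is nonexpansive. At a $k$-blind point the terms with $j\ge k$ vanish, so only $u_1,\dots,u_k$ appear.

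*Insertion of a fixed point.* We claim that every $N$-blind pair $(b,w)$ satisfies
$$\|A(b,w)-(0,\zeta)\|\le\|(b,w)-(0,\zeta)\|. \tag{10}$$
Since $\pi$ is nonexpansive and fixes $(0,\zeta)$, it suffices to show that
$$\Lambda:=\|(\bar b,\bar w)-(0,\zeta)\|^2-\|A(b,w)-(0,\zeta)\|^2\ge0 .$$
Because $(\bar b,\bar w)\in\Pi$, we have
$$(\bar b+2\varepsilon)^2-\bar b^2\le\lambda(\|\zeta\|^2-\|\bar w\|^2)+\gamma .$$
Put $t_j:=\langle u_j,\bar w\rangle$. Then $|t_j|\le1/2$, $|t_N|\le\tau$ and $|\theta(t_j)-t_j|\le\tau$. It follows that
$$\Lambda\ge q\zeta_N^2+\sum_{j<N}\Big[(t_j-\zeta_j)^2-(t_j-q\zeta_j)^2+\lambda(t_j^2-\zeta_j^2)\Big]-\gamma-2N\tau .$$
The expression in brackets equals $\lambda(t_j-\zeta_j)^2-\lambda^2\zeta_j^2$. Since $\lambda^2\|\zeta\|^2=4\varepsilon^2\sigma^2\le\gamma$, we get
$$\Lambda\ge\tfrac12\zeta_N^2-2\gamma-2N\tau\ge0 .$$
This proves (10).

The pair $(0,\zeta)$ is not $N$-blind. By (10) and Proposition 2.1, there is a nonexpansive mapping $\tilde A$ on $\mathbb R^{1+m}$ that fixes $(0,\zeta)$ and agrees with $A$ at all $N$-blind pairs. Define
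$$T(a,b,w):=P_Y\big(a,\tilde A(b,w)\big),\qquad Y:=[0,\tfrac12]\times[-\tfrac12,\tfrac12]\times B(0,\tfrac12)\subset B .$$

*Verification.* The mapping $T$ is nonexpansive and satisfies the hypothesis of Lemma 4.1. It fixes $(a,0,\zeta)$ for $0\le a\le1/2$. The set $X$ is a compact subset of $B$ that contains $(0,0,\zeta)$, so (A1)–(A3) hold. The point $z:=(1/2,0,\zeta)$ lies in the half-space at distance $3r/\sqrt{1+\kappa^2}\ge r$ from its boundary. Hence (A4) holds.

Let $x$ be $N$-blind, with $\|x-Q(x)\|\le\eta$ and $f(x)\le f^\star+\delta$. Then $b\le\kappa a+3\eta$, so $(b,w)\in\Pi$ by (8). In particular, $\bar b=b$ and
$$b+2\varepsilon\le\tfrac1{24}+26\delta\le\tfrac12 .$$
The second coordinate of $T(x)$ is therefore at least $b+2\varepsilon$. Thus $\|x-T(x)\|\ge2\varepsilon$, and $x$ is not an $(\varepsilon,\eta,\delta)$-solution.

**A function for the remaining cases.** We use a variant of the function of Nemirovski and Yudin [14]. For $\xi>0$ with $N\xi^2\le1/4$, put $\tau:=\xi/(20N)$, $\zeta:=\xi\sum_{j\le N}u_j$, and
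$$\varphi(w):=\max\big\{2\|w\|-2,\ \ \xi-7j\tau-\langle u_j,w\rangle\ \ (1\le j\le N)\big\}.$$
This function is convex and $2$-Lipschitz. We have $\|\zeta\|\le1/2$ and $\varphi(\zeta)\le0$. Let $\varphi'(w)$ be the gradient of the first piece that attains the maximum. It is well defined because the norm piece is not maximal at $w=0$.

If $\|w\|\ge3$, the norm piece is strictly the largest. If $\|w\|<3$ and $w$ is $k$-blind, the piece with index $k$ strictly exceeds every piece with index $j>k$. So at $k$-blind points, $\varphi$ and $\varphi'$ can be computed from $u_1,\dots,u_k$. The same two cases show that
$$\varphi(w)\ge\xi/2\quad\text{at all $N$-blind points.} \tag{11}$$

**Case 2: $\mathcal O=Q$.** Take $\xi:=4\mu=48\rho$. By (7), $N\xi^2\le1/4$ and $\sigma N\xi<1/4$. Let $T:=P_B$ and $f:=f_0$. Let $Q$ be the subgradient projection for the constraint
$$\mathcal P(x):=\varphi(w)-\kappa a\le0 .$$
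Then $(0,0,\zeta)\in X$. The function $\mathcal P$ is $3$-Lipschitz and $\mathcal P(1/2,0,\zeta)\le-3r$, so (A1)–(A4) hold.

An $(\varepsilon,\eta,\delta)$-solution satisfies $\mathcal P(x)\le3\eta$. If it were $N$-blind, (8) and (11) would give
$$\xi/2\le\kappa a+3\eta\le\sigma N\xi^2+\mu<\xi/2,$$
which is impossible.

**Case 3: $\mathcal O=f$.** Take $\xi:=16\delta$. By (7), $N\xi^2\le1/4$ and $cN\xi^2/2<\delta$. Let $T:=P_B$, $Q:=I$ and
$$f(x):=\tfrac14\varphi(w)+\tfrac c2\|x\|^2 .$$
Then (A1)–(A4) hold, and $f^\star\le f(0,0,\zeta)<\delta$. By (11), $f(x)\ge2\delta>f^\star+\delta$ at every $N$-blind point. This completes the proof. ∎

## 5. Application to Operational Constraints and Bandwidth Allocation

### 5.1. The cost of a known policy

An operator usually knows its own policy, and the policy may involve only some of the sources. We now drop the objective and give the algorithm complete knowledge of the constraint. In this setting we can identify the leading constant for every nontrivial policy.

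Let $K_0\subsetneq\mathbb R^{S_0}$ be closed and convex, let $v_0\in K_0$, and let $r\ge0$ be the distance from $v_0$ to the boundary of $K_0$. Put $K:=K_0\times\mathbb R^m$ and $x_0:=(v_0,0)$. For $R>0$, consider all nonexpansive mappings $T$ that have a fixed point $z$ with
$$\|z-x_0\|\le R,\qquad B(z,r)\subset K .$$
Let $\varepsilon_n^\star$ be the infimum of the worst-case residual $\|x-T(x)\|$, taken over deterministic algorithms that evaluate $T$ at most $n$ times and return $x\in K$.

**Theorem 5.1.** *If $n\ge1$ and $m\ge2n+2$, then*
$$\sqrt{r^2+\fr{R^2}{n+1}}-r\ \le\ \varepsilon^\star_n\ \le\ \sqrt{r^2+\frac{R^2}n}-r+\frac{2R}n .$$
*The lower bound holds already for affine mappings with exactly one fixed point.*

The ratio of the two bounds tends to $1$ as $n\to\infty$ and $r/R\to0$. For $r=0$ we obtain $\varepsilon_n^\star\sim R/\sqrt n$, whereas residual $2R/n$ is attainable without the constraint. The constraint is redundant for the hard mappings, because it contains their only fixed point.

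*Proof. Lower bound.* A supporting hyperplane at a boundary point nearest to $v_0$ gives a unit vector $h$ with $\langle h,v-v_0\rangle\le r$ on $K_0$. Put $N:=n+1$, $\xi:=R/\sqrt N$ and $\ell:=\sqrt{r^2+\xi^2}$. For orthonormal $u_1,\dots,u_N\in\mathbb R^m$, define
$$T(v,w):=\Big(v_0+\frac{r\langle h,v-v_0\rangle+\xi(\xi-\langle u_N,w\rangle)}\ell\,h,\ \ \xi u_1+\sum_{j<N}\langle u_j,w\rangle u_{j+1}\Big).$$
This mapping is nonexpansive by the Cauchy–Schwarz inequality. Since $r<\ell$, its only fixed point is $z=(v_0,\xi\sum_ju_j)$. This point satisfies $\|z-x_0\|=R$ and $B(z,r)\subset K$.

Regard the output as query number $N$. After query $k$, choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to the $w$-components of the first $k$ queries. This is possible because $m\ge2N$. The answer to query $k$ then involves only $u_1,\dots,u_k$, so the construction is consistent.

The output $x=(v,w)$ has $\langle u_N,w\rangle=0$ and $b:=\langle h,v-v_0\rangle\le r$. Therefore
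$$\|T(x)-x\|\ge\frac{rb+\xi^2}\ell-b\ge\ell-r .$$

*Upper bound.* Let $K_r:=\{u:B(u,r)\subset K\}$, a closed convex set containing $z$. Now put
$$\ell:=\sqrt{r^2+R^2/n},\qquad t:=r/\ell,\qquad F:=\big(tI+(1-t)P_{K_r}\big)\circ T .$$
The mapping $F$ is nonexpansive and fixes $z$. Compute the block $(y,g):=H_n(x_0)$ for $F$, and return $x:=F(y)=y-g$.

Let $d:=\operatorname{dist}(T(y),K_r)$. Inequality (3) for $P_{K_r}$ gives $\|x-z\|^2\le\|T(y)-z\|^2-(1-t^2)d^2$. Together with Lemma 2.2(i), this yields
$$(1-t^2)d^2\le\|y-z\|^2-\|x-z\|^2=2\langle g,y-z\rangle-\|g\|^2\le2R\|g\|-n\|g\|^2\le\frac{R^2}n .$$
Since $1-t^2=R^2/(n\ell^2)$, we get $d\le\ell$ and $\|g\|\le2R/n$. Hence $\operatorname{dist}(x,K_r)\le td\le r$, so $x\in K$. Finally,
$$\|x-T(x)\|\le\|x-T(y)\|+\|y-x\|\le(1-t)d+\|g\|\le\ell-r+\frac{2R}n .\qquad∎$$

### 5.2. Proportionally fair allocation

Return to the network of Section 1.1. Assume that the capacities are positive, that every source uses a link, and that $\mathcal P(0)<p$. The last condition says that an idle network strictly satisfies the policy. It gives a positive margin with $z=0$. It also implies that $C\cap C_{\rm op}$ contains a vector $y$ with positive entries.

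The optimality condition for the fair allocation $x^\star$ gives $\sum_i\omega_i(y_i-x_i^\star)/x_i^\star\le0$. Hence
$$x_i^\star\ge\frac{\omega_iy_i}{\sum_j\omega_j}.$$
The capacities bound $x^\star$ from above. We can therefore choose $0<a<b$ in advance so that $x^\star\in(a,b)^S$.

Let $\phi$ equal $-\ln$ on $[a,b]$, and extend it to $\mathbb R$ by its second-order Taylor polynomials at the endpoints. The function $f(x):=\sum_i\omega_i\phi(x_i)$ is strongly convex and agrees with $-\mathcal U$ near $x^\star$. So $x^\star$ minimizes $f$ over $C\cap C_{\rm op}$. After normalization, (A1)–(A4) hold with $rc>0$.

Corollary 3.1(ii), applied to $T_{\rm proj}$ and $Q_{\rm sp}$, gives $x_n\to x^\star$ and, for large $n$,
$$D(x_n)=O\Big(\frac{\ln n}n\Big),\qquad\mathcal U(x_n)\ge\mathcal U(x^\star)-O\Big(\frac{\ln n}n\Big).$$
Here the constants depend on the network and the policy. Theorem 3.1 with $\eta=0$ gives approximate solutions that lie exactly in $C_{\rm op}$.

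## 6. Conclusion

We gave an algorithm for Problem 1.1 that attains the three evaluation counts in (2) simultaneously. In high dimension and in the parameter range of Theorem 4.1, none of them can be improved by more than a constant factor. Without a margin, a single half-space forces the rate $1/\sqrt n$. With a margin and a strongly convex objective, an arbitrary quasi-firmly nonexpansive constraint permits the rate $(\ln n)/n$.

The results have three limits. The lower bounds concern general nonexpansive mappings, and they do not exclude faster methods that use the polyhedral structure of $T_{\rm proj}$. For smooth objectives we proved that $N_T$ and $N_Q$ remain optimal, but we do not claim this for $N_f$. Finally, tolerances with $\delta<\max\{\varepsilon,\eta\}$ are not covered.

## References

[1] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.

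[2] H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Mathematics of Operations Research, 26 (2001), pp. 248–264.

[3] H. H. Bauschke, C. Wang, X. Wang, and J. Xu, On the finite convergence of a projected cutter method, Journal of Optimization Theory and Applications, 165 (2015), pp. 901–916.

[4] A. Cegielski, A. Gibali, S. Reich, and R. Zalas, An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space, arXiv:1304.0690, 2013.

[5] D. Dadush, C. Hojny, S. Huiberts, and S. Weltge, A simple method for convex optimization in the oracle model, in Integer Programming and Combinatorial Optimization, 2022.

[6] D. Garber and B. Kretzu, New projection-free algorithms for online convex optimization with adaptive regret guarantees, in Conference on Learning Theory, 2022.

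[7] B. Halpern, Fixed points of nonexpanding maps, Bulletin of the American Mathematical Society, 73 (1967), pp. 957–961.

[8] E. Hazan and S. Kale, Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization, Journal of Machine Learning Research, 15 (2014), pp. 2489–2512.

[9] H. Iiduka, Convex optimization over fixed point sets of quasi-nonexpansive and nonexpansive mappings in utility-based bandwidth allocation problems with operational constraints, Journal of Computational and Applied Mathematics, 282 (2015), pp. 225–236.

[10] H. Iiduka, Convergence analysis of iterative methods for nonsmooth convex optimization over fixed point sets of quasi-nonexpansive mappings, Mathematical Programming, 159 (2016), pp. 509–538.

[11] D. Kim, Accelerated proximal point method for maximally monotone operators, Mathematical Programming, 190 (2021), pp. 57–87.

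[12] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fundamenta Mathematicae, 22 (1934), pp. 77–108.

[13] F. Lieder, On the convergence rate of the Halpern-iteration, Optimization Letters, 15 (2021), pp. 405–418.

[14] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[15] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in International Conference on Machine Learning, 2022.

[16] B. T. Polyak, A general method of solving extremum problems, Soviet Mathematics Doklady, 8 (1967), pp. 593–597.

[17] B. T. Polyak, Random algorithms for solving convex inequalities, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 409–422.

[18] S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM Journal on Optimization, 27 (2017), pp. 640–660.

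[19] B. Woodworth and N. Srebro, Lower bound for randomized first order convex optimization, arXiv:1709.03594, 2017.

[20] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 473–504.

[21] I. Yamada and N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, Numerical Functional Analysis and Optimization, 25 (2004), pp. 619–655.

[22] H. Zhang, L. Chen, J. Xu, and J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530, 2024.
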